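\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsthm,mathtools}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Bern}{Bern}
\DeclareMathOperator{\KL}{KL}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cS}{\mathcal S}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\kb}[2]{|#1\rangle\langle#2|}

\title{Asymptotically Optimal Conversion and Composition\\ for Quantum Gaussian Differential Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}

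\begin{document}
\maketitle

\begin{abstract}
For classical mechanisms, Gaussian differential privacy (GDP) and zero-concentrated differential privacy (zCDP) are equivalent up to constants, and $n$ uses of a $\mu$-GDP mechanism are $\mu\sqrt n$-GDP. We show that both facts fail for quantum mechanisms, and we determine by how much. We work with finite-dimensional systems, require GDP against every measurement, and define zCDP by the sandwiched R\'enyi divergence. The optimal zCDP budget implied by $\mu$-GDP, uniformly over all dimensions, is of order $\mu^2\log(e+1/\mu)$. It is asymptotic to $2\mu^2\log(1/\mu)$ as $\mu\to0$ and to $\mu^2/2$ as $\mu\to\infty$. When each use receives its own copy of the data, the optimal GDP parameter of $n$ uses is of order $\mu\sqrt{n\log(e+\min\{n,1/\mu\})}$, even against an adaptive analyst with quantum memory. For nonadaptive releases of states, the leading constant is $2$ as $\min\{n,1/\mu\}\to\infty$. The logarithm can destroy privacy altogether: there are $\mu$-GDP qubit channels for which $n$ entangled uses identify the dataset with probability tending to one, although $\mu\sqrt n\to0$.
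\end{abstract}

\noindent\textbf{Keywords:} sandwiched R\'enyi divergence, quantum hypothesis testing, channel discrimination, privacy composition, privacy accounting.

\section{Introduction}\label{sec:intro}

Differential privacy (DP) asks that the outputs of a mechanism on neighboring datasets be hard to tell apart. Two one-parameter versions of this requirement are modeled on Gaussian noise. Zero-concentrated DP (zCDP) bounds the R\'enyi divergences between the outputs \cite{BS}, and Gaussian DP (GDP) bounds the power of every test between them \cite{DRS}. Dong, Roth, and Su proved that $\mu$-GDP implies $(\mu^2/2)$-zCDP and that squared GDP parameters add under composition \cite{DRS}. Chen, Pandey, and Awan recently found the sharp conversion in the other direction \cite{CPA}. They concluded that the frameworks agree up to constants, and that one should convert to GDP before composing.

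Both definitions make sense when a mechanism receives or releases quantum systems. The testing definition then has a special status, because quantum DP is defined by what any measurement can reveal \cite{ZY,AR,HRF}. The conversion of \cite{CPA} carries over at once, since a measurement turns two states into two distributions. The opposite conversion and the composition theorem do not carry over. Their classical proofs rest on Blackwell's theorem, which represents a GDP pair as a post-processing of two Gaussians. Noncommuting states need not have such a representation, and a joint measurement of several outputs can reveal more than separate measurements. This raises two questions. Does quantum GDP imply any dimension-free zCDP guarantee? Does it compose?

\subsection{Our results}

We answer both questions for finite-dimensional mechanisms. Throughout, zCDP refers to the sandwiched R\'enyi divergence, budgets are fixed in advance, and each use of a mechanism receives its own copy of the data. No bound depends on a dimension.

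\paragraph{Conversion from GDP to zCDP.}
The smallest zCDP budget $\rho_{\mathrm{GDP}}(\mu)$ guaranteed by $\mu$-GDP is of order $\mu^2\log(e+1/\mu)$, and
\[
\rho_{\mathrm{GDP}}(\mu)\sim2\mu^2\log(1/\mu)\quad(\mu\downarrow0),\qquad
\rho_{\mathrm{GDP}}(\mu)\sim\mu^2/2\quad(\mu\to\infty)
\]
(Theorem~\ref{thm:conversion}). Each framework therefore implies the other, but they are not equivalent up to constants.

\paragraph{The composition law.}
An adaptive composition of $n$ mechanisms with GDP parameters $\mu_1,\dots,\mu_n$ is GDP with parameter
\[
O\Bigl(\sqrt{\textstyle\sum_i\mu_i^2\log(e+\min\{n,1/\mu_i\})}\Bigr)
\]
(Theorem~\ref{thm:composition}). The analyst may keep quantum memory and feed entangled inputs to the mechanisms. For equal budgets this is tight up to a universal constant, for every $n$ and $\mu$. For nonadaptive releases of states, the optimal parameter is $(2+o(1))\mu\sqrt{n\log\min\{n,1/\mu\}}$ as the minimum tends to infinity. It follows that no additive privacy budget, whatever divergence it uses, is equivalent to quantum GDP (Corollary~\ref{cor:additive}).

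\paragraph{Failure of classical accounting.}
For small $\mu$ there is a $\mu$-GDP qubit channel such that $n\ge1/\mu$ uses on entangled inputs distinguish two neighboring datasets with error $\exp(-\Omega(n\mu^2\log(1/\mu)))$ (Theorem~\ref{thm:qubit}). This error can tend to zero while the classical total $\mu\sqrt n$ also tends to zero.

\begin{remark}
An analyst who keeps only classical memory between uses sees a classical adaptive composition, to which the rule $\sqrt{\sum_i\mu_i^2}$ applies. The logarithm is thus caused by quantum memory. Informally, a single measurement can exploit the coherence between a likely state and a rare state at only one scale of rarity. A joint measurement can add up the contributions of logarithmically many scales.
\end{remark}

\subsection{Related work}

Quantum DP was developed in \cite{ZY,AR}, and its hockey-stick and R\'enyi formulations in \cite{HRF}. Alabi and Nuradha \cite{AN} obtain composition bounds for product channels on product inputs from a moment condition on an operator-valued privacy loss. Nuradha, Bhalerao, Hirche, Wilde, and Xu \cite{NBHWX} prove the sharp form of basic composition for $(\varepsilon,\delta)$-DP in the product setting. Entangled neighboring datasets, which we do not consider, are treated in \cite{Par}. We are not aware of an earlier dimension-free conversion from quantum GDP to zCDP, or of an earlier tight composition law for quantum GDP.

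It is known that measured R\'enyi divergences can be strictly smaller than sandwiched ones \cite{BFT}, and that channel divergences need not be additive \cite{FFRS}. Our results give the size of these effects under a Gaussian testing constraint. We borrow three tools. The first is the chain rule of Fawzi and Fawzi \cite{FF}, for which we include a short proof in the style of \cite{BT}. The second is a duality argument of the kind used for the diamond norm \cite{Wat}. The third is Frenkel's integral formula for relative entropy \cite{Fre,HT}. Our qubit example is a version of phase estimation under dephasing, a standard problem in quantum metrology \cite{Hue,DKG}. The new ingredients are a nested family of subspaces extracted from the testing constraint, an operator inequality along that family, and a pair of states for which the inequality is asymptotically tight.

\section{Privacy definitions and two extremal mechanisms}\label{sec:defs}

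All Hilbert spaces are finite-dimensional. A \emph{state} is a positive semidefinite matrix of trace one, and a \emph{channel} is a completely positive trace-preserving map. A \emph{test} is a matrix $0\le T\le I$, which accepts the state $P$ with probability $\Tr TP$. We write $\|\cdot\|$ for the operator or Euclidean norm, $\log_+=\max\{\log,0\}$, and $\Phi,\varphi$ for the standard normal CDF and density. The letters $c,C$ denote positive universal constants that may change from line to line.

A \emph{mechanism} assigns a channel $M_x$ to each dataset $x$, and datasets carry a symmetric neighboring relation $\sim$. The analyst chooses the input $\xi$ of the channel, possibly entangled with a reference system. We write $M_x(\xi)$ for $(\mathrm{id}\otimes M_x)(\xi)$. If the input system is trivial, then $M_x$ is a state and we call $M$ a \emph{state release}. This covers the usual model of quantum DP, in which $x$ is itself a state and $M_x$ is its image under a fixed channel.

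\subsection{Privacy guarantees}

For $\eta>1$ and positive semidefinite $P,Q$ with $\operatorname{supp}P\subseteq\operatorname{supp}Q$, put
\[
F_\eta(P\|Q)=\Tr\bigl(Q^{\frac{1-\eta}{2\eta}}PQ^{\frac{1-\eta}{2\eta}}\bigr)^\eta,
\qquad D_\eta(P\|Q)=\frac{\log F_\eta(P\|Q)}{\eta-1}.
\]
Both are infinite if the support condition fails. On states, $D_\eta$ is the sandwiched R\'enyi divergence \cite{MDSFT,WWY}. It is nondecreasing in $\eta$ and additive on tensor products, and it equals the classical R\'enyi divergence on commuting states. It does not increase when one channel is applied to both arguments \cite{Bei,FL}.

\begin{definition}[zCDP]
A mechanism is $\rho$-zCDP if $D_\eta(M_x(\xi)\|M_{x'}(\xi))\le\rho\eta$ for all $x\sim x'$, all inputs $\xi$, and all $\eta>1$.
\end{definition}

\begin{definition}[GDP]
A mechanism is $\mu$-GDP if, for all $x\sim x'$, all inputs $\xi$, and all tests $T$ on the output and the reference system,
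\[
\Tr TM_x(\xi)\le\Phi\bigl(\Phi^{-1}(\Tr TM_{x'}(\xi))+\mu\bigr).
\]
\end{definition}

We use the same terms for a pair of channels or states, viewed as a mechanism on two neighboring datasets. The function $p\mapsto\Phi(\Phi^{-1}(p)+\mu)$ is concave, so $\mu$-GDP is preserved by mixtures with data-independent weights.

In an \emph{adaptive composition} of $M^1,\dots,M^n$, the analyst starts from a state that does not depend on $x$. In round $i$, the analyst applies any data-independent channel and then passes a subsystem through $M^i_x$. The final state defines a state release. The analyst may also choose among $\mu_i$-GDP mechanisms using earlier measurement outcomes, since the choice can be a classical part of the input of $M^i$. A \emph{nonadaptive composition of state releases} is the special case $M^1_x\otimes\dots\otimes M^n_x$.

\begin{proposition}[zCDP implies GDP \cite{CPA}]\label{prop:cpa}
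Every $\rho$-zCDP mechanism is $\sqrt{8\rho}$-GDP.
\end{proposition}

This is proved for classical mechanisms in \cite{CPA}, with an exact parameter between $\sqrt{\pi\rho}$ and $\sqrt{8\rho}$. It extends to quantum mechanisms because, by data processing, the outcome of each test is a classical $\rho$-zCDP mechanism.

\subsection{The star pair and the dephasing pair}

For integers $1\le h<N$, take orthonormal vectors $\ket0$ and $\ket k$, $h<k\le N$. The \emph{star pair} with coupling $0<g\le N^{-1/2}$ consists of the states $P,Q$ given by
\begin{equation}\label{eq:star}
Q=q_0\kb00+\sum_{k=h+1}^Ne^{-k}\kb kk,\qquad
L=g\sum_{k=h+1}^N\bigl(\kb0k+\kb k0\bigr),\qquad
P=Q^{1/2}(I+L)Q^{1/2},
\end{equation}
where $q_0\ge1/2$ normalizes $Q$. They differ only in the coherences between $\ket0$ and the rare states $\ket k$.

Let $\sigma_z=\kb00-\kb11$. The \emph{dephasing pair} with parameters $0<f\le1/4$ and $0<b\le1/2$ consists of the qubit channels
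\begin{equation}\label{eq:dephasing}
\cB(\xi)=(1-f)\xi+f\sigma_z\xi\sigma_z,\qquad
\cA(\xi)=\cB(\xi)+\mathrm ib\sqrt{f(1-f)}\,(\sigma_z\xi-\xi\sigma_z).
\end{equation}

\begin{proposition}[Privacy of the two pairs]\label{prop:pairs}\leavevmode
\begin{enumerate}
\item For each $\kappa\in(0,1/10]$ there is an integer $h\ge1/\kappa$ such that the star pair with $g=(1-2\kappa)\sqrt2\,\mu$ is $\mu$-GDP whenever $\mu\le\kappa^2/2$ and $h<N\le1/\mu$.
\item There is a universal $c_0>0$ such that the dephasing pair is $\mu$-GDP whenever $b\le c_0\mu\sqrt{\log(1/f)}$.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:pairs}.

\section{Conversion and its consequences}\label{sec:results}

This section states the conversion theorem, the composition law, and the attack on classical accounting. Complete proofs are in the appendices.

\subsection{The GDP-to-zCDP conversion}

Let $\rho_{\mathrm{GDP}}(\mu)$ be the least $\rho$ such that every $\mu$-GDP mechanism is $\rho$-zCDP. Let $\rho^-(\mu)$ be the same quantity for state releases only. Let $\rho^+(\mu)$ be the least $\rho$ such that, for every $n$, every adaptive composition of $n$ mechanisms that are $\mu$-GDP is $n\rho$-zCDP. Then $\rho^-\le\rho_{\mathrm{GDP}}\le\rho^+$.

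\begin{theorem}[GDP-to-zCDP conversion]\label{thm:conversion}
For every $\mu>0$,
\[
c\mu^2\log(e+1/\mu)\le\rho^-(\mu)\le\rho_{\mathrm{GDP}}(\mu)\le\rho^+(\mu)\le C\mu^2\log(e+1/\mu).
\]
All three functions are asymptotic to $2\mu^2\log(1/\mu)$ as $\mu\downarrow0$, and to $\mu^2/2$ as $\mu\to\infty$.
\end{theorem}

\begin{proof}[Proof sketch]
We represent one channel relative to the other by a likelihood-ratio matrix $I+L$ (Appendix~\ref{app:operator}). GDP yields nested subspaces, where the $k$th misses probability at most $e^{-k}$ and the compression of $L$ to it has norm at most about $\mu\sqrt{2k}$. In the classical case $L$ preserves these subspaces. In general it couples them, and level $k$ adds about $2\eta\mu^2/k$ to the divergence of order $\eta$. At the worst order $\eta=1/\mu$, the levels up to $1/\mu$ contribute (Appendix~\ref{app:onestep}). The star pair attains the resulting harmonic sum (Appendix~\ref{app:lower}).
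\end{proof}

With Proposition~\ref{prop:cpa}, this shows that a quantum mechanism has a finite GDP parameter exactly when it has a finite zCDP budget. For small $\mu$, converting to zCDP and back multiplies $\mu$ by a factor of order $\sqrt{\log(1/\mu)}$. The classical factor is at most $2$.

\subsection{Composition}

\begin{theorem}[Composition of quantum GDP]\label{thm:composition}\leavevmode
\begin{enumerate}
\item If $M^i$ is $\mu_i$-GDP with $\mu_i>0$, then every adaptive composition of $M^1,\dots,M^n$ is $C\sqrt V$-GDP, where $V=\sum_{i=1}^n\mu_i^2\log(e+\min\{n,1/\mu_i\})$.
\item For every $n\ge1$ and $\mu>0$, there is a $\mu$-GDP pair of states whose $n$th tensor power is not $c\mu\sqrt{n\log(e+\min\{n,1/\mu\})}$-GDP.
\item Let $\mu_{\otimes}(n,\mu)$ be the least GDP parameter valid for all nonadaptive compositions of $n$ state releases that are $\mu$-GDP. As $\min\{n,1/\mu\}\to\infty$,
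\[
\mu_{\otimes}(n,\mu)=(2+o(1))\,\mu\sqrt{n\log\min\{n,1/\mu\}}.
\]
The lower bound holds for tensor powers of one pair.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof sketch]
Fix the final test. Mixing each mechanism with a small amount of a data-independent channel removes the levels that are too rare to affect this test. At the R\'enyi order suited to the test, only $O(\log n)$ scales then contribute. For the lower bound, we apply one rank-one test to $n$ copies of the star pair (Appendices~\ref{app:lower} and~\ref{app:composition}).
\end{proof}

The logarithm in Theorem~\ref{thm:conversion} cannot be removed by choosing another quantum divergence.

\begin{corollary}[No additive budget is equivalent to GDP]\label{cor:additive}
Let $r$ assign a number in $[0,\infty]$ to each pair of states, with $r(P^{\otimes n},Q^{\otimes n})\le n\,r(P,Q)$. Suppose that for some constant $A>0$, every pair is $A\sqrt{r(P,Q)}$-GDP. Then, as $\mu\downarrow0$, some $\mu$-GDP pair has $r(P,Q)\ge(4-o(1))A^{-2}\mu^2\log(1/\mu)$.
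\end{corollary}

\begin{proof}
The $n$th tensor power of $P,Q$ is $A\sqrt{n\,r(P,Q)}$-GDP. Apply part 3 of Theorem~\ref{thm:composition} with $n=\lceil1/\mu\rceil$.
\end{proof}

\subsection{Failure of classical accounting for a qubit channel}

A $\mu$-GDP pair of states has relative entropy at most $\mu^2/2$ (see \eqref{eq:kl}). By Pinsker's inequality, a nonadaptive composition of state releases with $\mu\sqrt n\to0$ therefore gives every test a vanishing advantage. For such releases, the logarithm appears only at small error probabilities. Once the analyst controls an input, it also appears at constant error probabilities.

\begin{theorem}[Entangled inputs]\label{thm:qubit}
For every sufficiently small $\mu>0$, there is a $\mu$-GDP pair of qubit channels with the following property. For every $n\ge1/\mu$, some test on $n$ parallel uses with an entangled input has both error probabilities at most $\exp(-cn\mu^2\log(1/\mu))$.
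\end{theorem}

\begin{proof}[Proof sketch]
Send blocks of about $1/\mu$ qubits, each block in a Greenberger--Horne--Zeilinger state, through the dephasing pair with $f$ of order $\mu$. The phase shifts add within a block, while dephasing reduces the signal by only a constant factor (Appendix~\ref{app:qubit}).
\end{proof}

For $n=\lceil\mu^{-2}(\log(1/\mu))^{-1/2}\rceil$, both the error probabilities and $\mu\sqrt n$ tend to zero with $\mu$.

\section{Discussion}

For classical mechanisms, GDP serves both as the guarantee that is reported and as the budget that is added up. For quantum mechanisms these roles separate. Squared GDP parameters cannot be added, even with a constant safety factor. Still, a guarantee against every measurement of a single use protects against all adaptive quantum strategies, at the logarithmic cost found here. In particular, the advice of \cite{CPA} to convert to GDP before composing does not extend to quantum state releases. Their zCDP budgets should be added first.

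Several questions remain. We determine $\rho_{\mathrm{GDP}}$ up to constants and in both limits, but not at a fixed $\mu$. We obtain the leading constant for composition only for nonadaptive state releases. For adaptive compositions with $\mu\to0$ and $n\ge1/\mu$, Proposition~\ref{prop:cpa} and Theorems~\ref{thm:conversion} and~\ref{thm:composition} place it between $2$ and $4$. We also do not treat adaptively chosen budgets, or several mechanisms acting on one copy of a quantum dataset.

\appendix

\section{From tests to operator inequalities}\label{app:operator}

In Appendices~\ref{app:operator} and~\ref{app:onestep}, $\cA,\cB$ is a $\mu$-GDP pair of channels. For every input $\xi$ and $\varepsilon\ge0$, maximizing over tests gives
\begin{equation}\label{eq:hockey}
\Tr\bigl(\cA(\xi)-e^\varepsilon\cB(\xi)\bigr)_+\le\delta_\mu(\varepsilon):=\mathbb E\bigl(1-e^{\varepsilon-\mu^2/2-\mu G}\bigr)_+,\qquad G\sim N(0,1),
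\end{equation}
and the same holds with $\cA,\cB$ exchanged. Here $\delta_\mu(\varepsilon)$ is the corresponding maximum for $N(\mu,1)$ against $N(0,1)$. The inequality $1-e^{-y}\le y$ and the Chernoff bound give, for $z,\lambda\ge0$,
\begin{equation}\label{eq:delta}
\delta_\mu(\mu^2/2+\mu z)\le\mu\varphi(z)\le\tfrac12\mu e^{-z^2/2},\qquad
\delta_\mu(\varepsilon)\le e^{\lambda(\lambda+1)\mu^2/2-\lambda\varepsilon}.
\end{equation}

\subsection{The likelihood-ratio matrix}

Choose linearly independent Kraus operators $B_1,\dots,B_d$ for $\cB$. For a Hermitian $d\times d$ matrix $X$, define
\[
\cB_X(\xi)=\sum_{i,j}X_{ij}B_i\xi B_j^\dagger .
\]
The Choi matrix of $\cB_X$ is $WXW^\dagger$, where the columns of $W$ are the vectorized $B_i$. Since $W$ is injective, $\cB_X$ is completely positive exactly when $X\ge0$. Applying GDP to a maximally entangled input shows that the Choi matrices of $\cA$ and $\cB$ have the same support. Hence
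\[
\cB=\cB_I,\qquad\cA=\cB_{I+L}
\]
for a Hermitian $L$ with $I+L$ positive definite. This is the finite-dimensional Radon--Nikodym theorem for completely positive maps \cite{Arv}.

For a state $\xi$ on the input system, define $\omega_\xi$ by $(\omega_\xi)_{ij}=\Tr B_i^\dagger B_j\xi$. Then $\omega_\xi$ is a state and $\Tr\cB_X(\xi)=\Tr\omega_\xi X$. The set $\cS$ of these states is compact and convex. It contains a positive definite element $\omega_0$, obtained from the maximally mixed input. Both channels preserve trace, so
\begin{equation}\label{eq:meanzero}
\Tr\omega L=0\qquad(\omega\in\cS).
\end{equation}
Define the \emph{mass} of $X\ge0$ by $\nu(X)=\max_{\omega\in\cS}\Tr\omega X$. Mass is monotone and sublinear. Because $\omega_0$ is positive definite, a set of positive semidefinite matrices of bounded mass is bounded. In particular, a series of such matrices with summable masses converges.

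\begin{lemma}[One remainder for all inputs]\label{lem:dual}
For each $\varepsilon\ge0$ there is $Z_\varepsilon\ge0$ with $\nu(Z_\varepsilon)\le2\delta_\mu(\varepsilon)$ and $\pm L\le(e^\varepsilon-1)I+Z_\varepsilon$.
\end{lemma}

\begin{proof}
Write $\delta=\delta_\mu(\varepsilon)$, and let $Y$ be either $I+L-e^\varepsilon I$ or $I-e^\varepsilon(I+L)$. Given $\omega=\omega_\xi$, let $v$ purify $\xi$ and let $W$ have columns $(I\otimes B_i)v$. Then $W^\dagger W=\omega$ and $\cB_Y(vv^\dagger)=WYW^\dagger$. The latter has the same nonzero eigenvalues as $\omega^{1/2}Y\omega^{1/2}$, so \eqref{eq:hockey} gives $\Tr(\omega^{1/2}Y\omega^{1/2})_+\le\delta$.

Let $\psi(\omega)=\inf\{\Tr\omega Z:Z\ge0,\ Z\ge Y\}$. If $\omega$ is invertible, the choice $Z=\omega^{-1/2}(\omega^{1/2}Y\omega^{1/2})_+\omega^{-1/2}$ shows $\psi(\omega)\le\delta$. For any $\omega\in\cS$ and $0<u<1$, we then have $(1-u)\psi(\omega)\le\psi((1-u)\omega+u\omega_0)\le\delta$. Thus $\psi\le\delta$ on $\cS$. Since $\cS$ is compact and convex, the minimax theorem gives $\inf\{\nu(Z):Z\ge0,\ Z\ge Y\}\le\delta$. The infimum is attained because sets of bounded mass are bounded.

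The two choices of $Y$ give $Z,Z'\ge0$ of mass at most $\delta$ with $L\le(e^\varepsilon-1)I+Z$ and $-e^\varepsilon L\le(e^\varepsilon-1)I+Z'$. Take $Z_\varepsilon=Z+Z'$.
\end{proof}

\subsection{The chain rule}

Define the one-step cost
\[
\Delta_\eta=\Delta_\eta(\cA,\cB)=\inf_{X\ge I+L}\frac{\log\nu(X^\eta)}{\eta-1}.
\]
This is a form of the divergence introduced in \cite{FF}, and the next lemma is a form of the chain rule proved there.

\begin{lemma}[Chain rule]\label{lem:chain}
For all states $P,Q$ on the input and a reference system, and all $\eta>1$,
\[
D_\eta(\cA(P)\|\cB(Q))\le D_\eta(P\|Q)+\Delta_\eta.
\]
Consequently, the divergence between the final states of an adaptive composition is at most the sum of the one-step costs.
\end{lemma}

\begin{proof}
The function $F_\eta$ is nondecreasing in its first argument and additive over direct sums. It is homogeneous of degree $\eta$ in the first argument and of degree one in the pair. It does not increase under trace-nonincreasing completely positive maps, since such a map becomes a channel when one output block is added.

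Let $X\ge I+L$ have spectral decomposition $\sum_kx_kE_k$, and put $\cB_k=\cB_{E_k}$. Then $\cA(P)\le\sum_kx_k\cB_k(P)$ and $\cB=\sum_k\cB_k$. Data processing for the channel that forgets $k$ gives
\[
F_\eta(\cA(P)\|\cB(Q))\le\sum_kx_k^\eta F_\eta(\cB_k(P)\|\cB_k(Q))
=F_\eta\Bigl(\bigoplus_kx_k^\eta\cB_k(P)\Bigm\|\bigoplus_kx_k^\eta\cB_k(Q)\Bigr).
\]
The map $\nu(X^\eta)^{-1}\bigoplus_kx_k^\eta\cB_k$ is completely positive and trace-nonincreasing. So the right side is at most $\nu(X^\eta)F_\eta(P\|Q)$. The last assertion follows by induction, using data processing for the analyst's channels.
\end{proof}

\section{Bounds on the one-step cost}\label{app:onestep}

From now on $\kappa\in(0,1/10]$. The symbol $O(\kappa)$ hides a universal constant, and $C_\kappa$ denotes a constant that depends only on $\kappa$.

\subsection{A bound for large budgets or large orders}

\begin{lemma}\label{lem:coarse}
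For all $\mu>0$ and $\eta\ge1+\kappa$, we have $\Delta_\eta\le(1+O(\kappa))\eta\mu^2/2+C_\kappa$.
\end{lemma}

\begin{proof}
Define $\lambda$ by $\lambda+1=(1+2\kappa^2)\eta$, and put $A=e^{\lambda(\lambda+1)\mu^2/2}$. The weights $w_j=(1-e^{-\kappa^2})e^{-\kappa^2j}$, $j\ge0$, sum to one. With $Z_j$ from Lemma~\ref{lem:dual}, let $\Gamma=\sum_{j\ge0}w_je^{\lambda j}Z_j$. By \eqref{eq:delta}, $\nu(\Gamma)\le2A$. For each $j$,
\[
I+L\le e^jI+Z_j\le w_j^{-1}(e^jI+e^{-\lambda j}\Gamma).
\]
Invert these inequalities and average them with weights $w_j$. This gives
\[
(I+L)^{-1}\ge\sum_jw_j^2(e^jI+e^{-\lambda j}\Gamma)^{-1}.
\]
The right side is a function of $\Gamma$. At an eigenvalue $\gamma$, keep only the term $j=\lceil\log(1+\gamma)/(\lambda+1)\rceil$. For this term $e^{-\lambda j}\gamma\le e^j$, so its reciprocal is at most $2w_0^{-2}e^{(1+2\kappa^2)j}\le C_\kappa(1+\gamma)^{1/\eta}$. Inverting again gives $I+L\le X:=C_\kappa(I+\Gamma)^{1/\eta}$, and $\nu(X^\eta)\le3AC_\kappa^\eta$. The claim follows because $\eta/(\eta-1)\le1+1/\kappa$ and $\lambda/(\eta-1)=1+2\kappa^2\eta/(\eta-1)=1+O(\kappa)$.
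\end{proof}

\subsection{Nested subspaces}

Say that the pair has \emph{depth at most} $K\in[1,\infty]$ if $\|L\|\le e^{\mu\sqrt K}-1$. For $K=\infty$ this is no restriction. Put
\[
\beta=(1+\kappa)\sqrt2\,\mu,\qquad b_k=e^{\beta\sqrt k}-1\le\beta\sqrt k\,e^{\beta\sqrt k}.
\]

\begin{lemma}[Nested subspaces]\label{lem:nest}
Suppose $\mu\le1$ and the depth is at most $K$. There are an integer $k_*\ge1$, depending only on $\kappa$, and projections $\Pi_1\le\Pi_2\le\cdots$, eventually equal to $I$, such that
\[
\nu(I-\Pi_k)\le e^{-k},\qquad\|\Pi_kL\Pi_k\|\le b_k\qquad(k\ge k_*),
\]
and $\Pi_k=I$ for $k\ge K$.
\end{lemma}

\begin{proof}
Let $\varepsilon_k=\mu^2/2+\mu\sqrt{2(1+\kappa)k}$. By Lemma~\ref{lem:dual} and \eqref{eq:delta}, $\nu(Z_{\varepsilon_k})\le\mu e^{-(1+\kappa)k}$. Hence $\Gamma=(\kappa/\mu)\sum_{k\ge1}e^kZ_{\varepsilon_k}$ has mass at most one. Let $\Pi_k$ be the spectral projection of $\Gamma$ on $[0,e^k]$. Then $I-\Pi_k\le e^{-k}\Gamma$, which gives the first bound. Also $\Pi_kZ_{\varepsilon_k}\Pi_k\le(\mu/\kappa)\Pi_k$, so
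\[
\|\Pi_kL\Pi_k\|\le e^{\varepsilon_k}-1+\mu/\kappa\le e^{\varepsilon_k+\mu/\kappa}-1.
\]
Since $\mu\le1$, we have $\varepsilon_k+\mu/\kappa\le\beta\sqrt k$ for all $k$ beyond a threshold that depends only on $\kappa$. Finally, replace $\Pi_k$ by $I$ for $k\ge K$. Both bounds persist, because $\mu\sqrt K\le\beta\sqrt k$ for these $k$.
\end{proof}

\subsection{The main estimate}

\begin{proposition}\label{prop:fine}
Let $\mu>0$, $\eta\ge1+\kappa$, and $s=\eta\mu$. If the depth is at most $K$, then
\[
\Delta_\eta\le\eta\mu^2\bigl[(2+O(\kappa))\,\ell+C_\kappa\bigr],\qquad
\ell:=\log_+\frac1s+\log_+\frac{\min\{\eta,K\}}{\max\{1,s^2\}}.
\]
Moreover,
\begin{equation}\label{eq:ell}
\ell\le\min\{\log_+(1/\mu),\ \log_+(K/s^2)\}.
\end{equation}
\end{proposition}

\begin{proof}
If $s\le1$, then $\ell=\log(\min\{\eta,K\}/s)$. If $s>1$, then $\ell=\log_+(\min\{\eta,K\}/s^2)$. Since $\eta/s=1/\mu$, both cases give \eqref{eq:ell}.

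Let $\Lambda=\lceil e^{1/\kappa}\rceil$. If $\beta\sqrt\eta>\kappa/(4\Lambda)$, then $\eta\mu^2$ is bounded below in terms of $\kappa$, and Lemma~\ref{lem:coarse} gives $\Delta_\eta\le C_\kappa\eta\mu^2$. So assume
\begin{equation}\label{eq:small}
\beta\sqrt\eta\le\kappa/(4\Lambda).
\end{equation}
Then $\mu\le1$ and Lemma~\ref{lem:nest} applies. Choose the base level
\begin{equation}\label{eq:a}
a=\Bigl\lceil\max\Bigl\{k_*,\ \frac{\Lambda\beta^2\eta^2}{\kappa^2},\ \frac{2\log(1/s)}{1-2\kappa}\Bigr\}\Bigr\rceil\ge\max\{1,s^2\}.
\end{equation}
Put $L_0=\Pi_aL\Pi_a$, $R_k=\Pi_k-\Pi_{k-1}$, and $k_j=\Lambda^ja$. For $j\ge1$, \emph{block $j$} consists of the integers $k_{j-1}<k\le k_j$, and its projection is $E_j=\Pi_{k_j}-\Pi_{k_{j-1}}$. Telescoping gives the finite sum
\begin{equation}\label{eq:blocks}
L=L_0+\sum_{j\ge1}\bigl(E_jLE_j+E_jL\Pi_{k_{j-1}}+\Pi_{k_{j-1}}LE_j\bigr).
\end{equation}

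\emph{Off-diagonal terms.}
Let $c_1=\kappa$, and let $c_j=1-2\kappa$ for $j\ge2$. For $k$ in block $j$, put $y_k=e^{c_jk/\eta}-1$. The inequality $2\operatorname{Re}\langle u,v\rangle\le y\|u\|^2+\|v\|^2/y$, applied on the range of each $R_k$, gives
\begin{equation}\label{eq:offdiag}
E_jL\Pi_{k_{j-1}}+\Pi_{k_{j-1}}LE_j\le\sum_{k\in\text{block }j}y_kR_k+\theta_jI,\qquad
\theta_j:=\max_v\sum_{k\in\text{block }j}\frac{\|R_kLv\|^2}{y_k}.
\end{equation}
The maximum is over $v$ in the range of $\Pi_{k_{j-1}}$ with $\|v\|\le1$. For such $v$, the partial sums $U_k=\sum_{k_{j-1}<i\le k}\|R_iLv\|^2$ satisfy $U_k\le\|\Pi_kL\Pi_k\|^2\le b_k^2$.

Suppose first that $k_j\le\eta$. By \eqref{eq:small}, $b_k^2\le(1+\kappa)\beta^2k$ throughout the block. Since $y_k\ge c_jk/\eta$, summation by parts yields
\[
\theta_j\le\frac\eta{c_j}\max_v\Bigl(\frac{U_{k_j}}{k_j}+\sum_{k_{j-1}<k<k_j}\frac{U_k}{k(k+1)}\Bigr)\le\frac{(1+\kappa)\beta^2\eta}{c_j}(1+\log\Lambda).
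\]
For $j=1$ this is at most $C_\kappa\eta\mu^2$. For $j\ge2$ it is at most $(2+O(\kappa))\eta\mu^2\log\Lambda$, because $\log\Lambda\ge1/\kappa$. We have $\theta_j=0$ if $k_{j-1}\ge K$. Hence at most $\log_+(\min\{\eta,K\}/a)/\log\Lambda$ blocks with $j\ge2$ contribute in this case.

Suppose next that $u:=k_j/\eta>1$. By \eqref{eq:small}, $b_{k_j}^2\le\beta^2\eta u\,e^{\kappa u/(2\Lambda)}$. Throughout the block, $y_k\ge e^{\kappa u/\Lambda}-1$. Therefore
\[
\theta_j\le\frac{\beta^2\eta\,u}{2\sinh(\kappa u/(2\Lambda))}.
\]
The values of $u$ exceed one and grow geometrically with $j$, so these blocks contribute at most $C_\kappa\eta\mu^2$ in total. Altogether,
\begin{equation}\label{eq:theta}
\theta:=\sum_j\theta_j\le\eta\mu^2\Bigl[(2+O(\kappa))\log_+\frac{\min\{\eta,K\}}{a}+C_\kappa\Bigr].
\end{equation}

\emph{A dominating matrix.}
The diagonal terms in \eqref{eq:blocks} satisfy $E_jLE_j\le b_{k_j}E_j$. For $k$ in block $j$, the second entry of the maximum in \eqref{eq:a} gives $\beta\sqrt{k_j}\le\beta\sqrt{\Lambda k}\le\kappa k/\eta$. Hence
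\[
1+y_k+b_{k_j}\le(1+y_k)(1+b_{k_j})\le x_k:=e^{(c_j+\kappa)k/\eta}.
\]
By \eqref{eq:blocks} and \eqref{eq:offdiag},
\[
I+L\le X_0+\theta I,\qquad X_0:=(\Pi_a+L_0)+\sum_{k>a}x_kR_k\ge0.
\]
Let $m_0=\max\{1,\nu(X_0^\eta)\}$. Minkowski's inequality, applied to the spectral distribution of $X_0$ in each $\omega\in\cS$, gives $\nu((X_0+\theta I)^\eta)\le(m_0^{1/\eta}+\theta)^\eta\le m_0e^{\eta\theta}$. Thus
\begin{equation}\label{eq:split}
\Delta_\eta\le\frac{\log m_0}{\eta-1}+\frac{\eta\theta}{\eta-1}.
\end{equation}
Since $\log\eta\le\eta-1$ and $\eta/(\eta-1)\le C_\kappa$, the last term obeys the same bound \eqref{eq:theta} as $\theta$, with a larger $C_\kappa$. By \eqref{eq:a}, this accounts for the second summand of $\ell$. It remains to prove
\begin{equation}\label{eq:goal}
\frac{\log m_0}{\eta-1}\le\eta\mu^2\bigl[(2+O(\kappa))\log_+(1/s)+C_\kappa\bigr].
\end{equation}

\emph{Levels above the base.}
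We have $\nu(R_k)\le e^{1-k}$ for $k>a$, and $\kappa\Lambda\ge1$. By the third entry of the maximum in \eqref{eq:a},
\begin{equation}\label{eq:tail}
\sum_{k>a}x_k^\eta\,\nu(R_k)\le e\sum_{k>a}e^{-(1-2\kappa)k}+e\sum_{k>\Lambda a}e^{-\kappa k}\le C_\kappa e^{-(1-2\kappa)a}\le C_\kappa s^2.
\end{equation}

\emph{The base level.}
We have $L-L_0=\sum_{k>a}(R_kL\Pi_k+\Pi_{k-1}LR_k)$ and $b_k\le C_\kappa\mu e^{\kappa k}$. For $\omega\in\cS$, equation \eqref{eq:meanzero} and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:mean}
|\Tr\omega L_0|\le2\sum_{k>a}b_k\sqrt{\Tr\omega R_k}\le C_\kappa\mu e^{-(1/2-\kappa)a}\le C_\kappa\mu s.
\end{equation}
The number $a$ depends only on $s$ and $\kappa$, and $s\sqrt a\to0$ as $s\to0$. So there is $s_0\in(0,1)$, depending only on $\kappa$, such that $\eta b_a\le\kappa$ whenever $s\le s_0$.

If $s\le s_0$, Taylor's theorem gives, for $|x|\le b_a$,
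\[
(1+x)^\eta\le1+\eta x+\frac{\eta(\eta-1)b_a^2}{2(1-\kappa)}.
\]
Apply this to $L_0$ on the range of $\Pi_a$. With \eqref{eq:tail} and \eqref{eq:mean}, we obtain
\[
m_0\le1+\frac{\eta(\eta-1)b_a^2}{2(1-\kappa)}+C_\kappa s^2.
\]
Here $b_a\le(1+b_a)\beta\sqrt a\le(1+\kappa)\beta\sqrt a$ and $a\le(2+O(\kappa))\log(1/s)+C_\kappa$. Also $s^2/(\eta-1)\le C_\kappa\eta\mu^2$. This proves \eqref{eq:goal} for $s\le s_0$.

If $s>s_0$, then $a\le C_\kappa s^2$. By \eqref{eq:tail}, $m_0\le e^{\eta\beta\sqrt a}+C_\kappa s^2\le e^{C_\kappa s^2}$, and \eqref{eq:goal} follows again.
\end{proof}

\section{Proofs of the lower bounds and of the conversion theorem}\label{app:lower}

\subsection{Privacy of the two pairs}\label{app:pairs}

Let $J(p)=\varphi(\Phi^{-1}(p))$. This function is concave, symmetric about $1/2$, and zero at $0$. It satisfies $J(p)\sim p\sqrt{2\log(1/p)}$ as $p\downarrow0$.

\begin{lemma}[A criterion for GDP]\label{lem:path}
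Let $\cB$ and $\cA=\cB_{I+L}$ be channels with $\|L\|\le\vartheta<1$. Suppose that $|\Tr T\cB_L(\xi)|\le(1-\vartheta)\mu J(p)$ for all inputs $\xi$ and tests $T$ with $p:=\Tr T\cB(\xi)\in(0,1/2]$. Then the pair is $\mu$-GDP.
\end{lemma}

\begin{proof}
Replacing $T$ by $I-T$ extends the hypothesis to $p\in(0,1)$. For $u\in[0,1]$, put $p_u=\Tr T\cB_{I+uL}(\xi)$. Since $I+uL\ge(1-\vartheta)I$, we have $p_u\ge(1-\vartheta)p$ and $1-p_u\ge(1-\vartheta)(1-p)$. By the properties of $J$, it follows that $J(p_u)\ge(1-\vartheta)J(p)$. Hence $|\frac d{du}\Phi^{-1}(p_u)|=|\Tr T\cB_L(\xi)|/J(p_u)\le\mu$, and we integrate over $u$. If $p\in\{0,1\}$, then $p_1=p$ because $\pm L\le I$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:pairs}]
For the star pair, take the columns of $Q^{1/2}$ as Kraus operators. Then $\cB_X=Q^{1/2}XQ^{1/2}$, and $\|L\|\le g\sqrt N\le\sqrt{2\mu}\le\kappa$. Let $p=\Tr TQ\in(0,1/2]$, and split the sum defining $L$ at an integer $j\ge h$. The terms with $k\le j$ form a matrix of norm at most $g\sqrt{j-h}$. The remaining terms contribute $2g\sqrt{q_0}\operatorname{Re}\langle0|T|w\rangle$ to $\Tr T(P-Q)$, where $w=\sum_{j<k\le N}e^{-k/2}\ket k$. Since $q_0\langle0|T|0\rangle\le p$ and $\|w\|^2\le e^{-j}$,
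\begin{equation}\label{eq:startest}
|\Tr T(P-Q)|\le gp\sqrt{j-h}+2g\sqrt p\,e^{-j/2}.
\end{equation}
For $j=\max\{h,\lceil\log(1/p)\rceil\}$, the right side is at most $gp(\sqrt{\log(1/p)}+2)$. By the asymptotics of $J$, this is at most $(1-\kappa)\mu J(p)$ for $p\le p_*$, where $p_*\in(0,1/2)$ depends only on $\kappa$. Now choose $h\ge1/\kappa$ so large that $2\sqrt2e^{-h/2}\le(1-\kappa)J(p_*)$. For $p\ge p_*$, the same bound then follows from \eqref{eq:startest} with $j=h$. Lemma~\ref{lem:path} with $\vartheta=\kappa$ proves part 1.

For the dephasing pair, take $B_1=\sqrt{1-f}\,I$ and $B_2=\mathrm i\sqrt f\,\sigma_z$. Then $\cA=\cB_{I+L}$, where $L$ has zero diagonal and both off-diagonal entries equal to $b$. In particular, $\cA$ is a channel and $\|L\|=b\le1/2$. By enlarging the reference system, we may assume that the input is a unit vector $v$. Then
\[
|\Tr T\cB_L(vv^\dagger)|=2b\,|\operatorname{Re}\langle B_2v,TB_1v\rangle|\le\min\{bp,\ 2b\sqrt{pf}\}.
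\]
Use the first bound when $p\le f$. Use the second when $f\le p\le1/2$, where $f\log(1/f)\le p\log(1/p)$. In both cases the result is at most $2c_0\mu p\sqrt{\log(1/p)}$. This is at most $\mu J(p)/2$ for a small universal $c_0$, so Lemma~\ref{lem:path} with $\vartheta=1/2$ proves part 2.
\end{proof}

\subsection{A joint test for the star pair}

Suppose $D_\eta(\Bern(q)\|\Bern(p))\le\eta R$ with $p>0$. Then $p(q/p)^\eta\le e^{\eta(\eta-1)R}$, that is,
\begin{equation}\label{eq:bern}
\log\frac qp\le(\eta-1)R+\frac{\log(1/p)}\eta .
\end{equation}
If the Bernoulli pair is $R$-zCDP, it follows that
\begin{equation}\label{eq:bern2}
\log(q/p)\le2\sqrt{R\log(1/p)}.
\end{equation}
Indeed, take $\eta=\sqrt{\log(1/p)/R}$ if this exceeds one, and use $q\le1$ otherwise.

\begin{lemma}[Joint test]\label{lem:joint}
Fix $\kappa$, and suppose $N=\lfloor\min\{n,1/\mu\}\rfloor$ is sufficiently large in terms of $\kappa$. Let $P,Q$ be the star pair of Proposition~\ref{prop:pairs}. There is a test on $n$ copies whose outcome is $R$-zCDP only if $R\ge(2-O(\kappa))n\mu^2\log N$.
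\end{lemma}

\begin{proof}
Let $H=\sum_{k=h+1}^N1/k$, so that $|H-\log N|\le C_\kappa$. Let $u$ be the unit vector proportional to $\ket0+\sum_{k=h+1}^Nk^{-1}\ket k$. The squared norm of the latter is between $1$ and $1+1/h\le1+\kappa$. Hence $\langle u,Lu\rangle\ge2gH/(1+\kappa)$.

Call the eigenvalue of $-\log Q$ at a basis vector its \emph{energy}. Thus $\ket k$ has energy $k$, and $\ket0$ has energy at most one. If a basis vector is drawn with the squared coordinates of $u$ as probabilities, its energy has mean at most $H+1$ and second moment at most $N\le n$. By Chebyshev's inequality, with probability at least $1-\kappa$, the total energy of $n-1$ independent draws is at most $n(H+1+\kappa^{-1/2})$. On this event, any choice of one more basis vector keeps the total at most $E:=n(H+2+\kappa^{-1/2})$.

Project $u^{\otimes n}$ onto the basis vectors of total energy at most $E$, and normalize the result to a unit vector $w$. Let $L_i$ denote $L$ acting on the $i$th copy. All entries of $w$ and $L$ are nonnegative, and normalization only increases the entries of $w$. Keeping only the terms in which the other $n-1$ coordinates lie in the event above gives
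\[
\langle w,L_iw\rangle\ge(1-\kappa)\langle u,Lu\rangle.
\]

Let $T$ be the projection onto $v=(Q^{\otimes n})^{-1/2}w$, and put $p=\Tr TQ^{\otimes n}$ and $q=\Tr TP^{\otimes n}$. Then $p=\|v\|^{-2}\ge e^{-E}$ and $q/p=\langle w,(I+L)^{\otimes n}w\rangle$. We use Jensen's inequality, the bound $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, and $\|L\|^2\le2\mu$. For large $N$, these give
\[
\log\frac qp\ge\sum_{i=1}^n\langle w,\log(I+L_i)w\rangle\ge n\Bigl(\frac{1-\kappa}{1+\kappa}\,2gH-2\mu\Bigr)\ge(2\sqrt2-O(\kappa))\,n\mu\log N.
\]
Also $E\le(1+\kappa)n\log N$ for large $N$. The claim now follows from \eqref{eq:bern2}.
\end{proof}

\subsection{Completing the conversion}

\begin{proof}[Proof of Theorem~\ref{thm:conversion}]
Lemma~\ref{lem:chain} bounds the divergence of a composition by the sum of the one-step costs. For $1<\eta<1+\kappa$ we use $D_\eta\le D_{1+\kappa}$, which loses a factor of at most $1+\kappa$ in the budget. Proposition~\ref{prop:fine} with $K=\infty$ and Lemma~\ref{lem:coarse} therefore give
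\[
\rho^+(\mu)\le\mu^2\bigl[(2+O(\kappa))\log_+(1/\mu)+C_\kappa\bigr],\qquad
\rho^+(\mu)\le(1+O(\kappa))\mu^2/2+C_\kappa.
\]
Since $\kappa$ is arbitrary, these prove all the upper bounds.

For the lower bounds, apply Lemma~\ref{lem:joint} with $n=\lceil1/\mu\rceil$. By additivity and data processing, the outcome of the test is $n\rho^-(\mu)$-zCDP. Hence $\rho^-(\mu)\ge(2-O(\kappa))\mu^2\log(1/\mu)$ for small $\mu$. Next, finite quantizations of $N(0,1)$ and $N(\mu,1)$ are $\mu$-GDP pairs of diagonal states, and their KL divergences approach $\mu^2/2$. Hence $\rho^-(\mu)\ge\mu^2/2$ for every $\mu$. These two estimates prove both limits and the uniform lower bound.
\end{proof}

\subsection{Entangled inputs}\label{app:qubit}

\begin{proof}[Proof of Theorem~\ref{thm:qubit}]
Let $k=\lfloor1/\mu\rfloor$, $f=1/(4k)$, and $b=c_0\mu\sqrt{\log(4k)}$. For small $\mu$, the dephasing pair is $\mu$-GDP by Proposition~\ref{prop:pairs}. Both channels fix $\kb00$ and $\kb11$. They multiply $\kb01$ by a number $\zeta$, equal to $1-2f$ for $\cB$ and to $1-2f+2\mathrm ib\sqrt{f(1-f)}$ for $\cA$.

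Apply $k$ uses to $(\ket{0^k}+\ket{1^k})/\sqrt2$. The output is supported on the span of $\ket{0^k}$ and $\ket{1^k}$, with diagonal entries $1/2$ and off-diagonal entry $\zeta^k/2$. Measuring in the basis $(\ket{0^k}\mp\mathrm i\ket{1^k})/\sqrt2$ gives a sign with mean $\operatorname{Im}\zeta^k$. Under $\cB$ this mean is zero. Under $\cA$, we have $|\zeta|^k\ge(1-1/(2k))^k\ge1/2$ and $cb\sqrt k\le k\arg\zeta\le Cb\sqrt k$. Since $b\sqrt k\to0$ as $\mu\to0$, the mean is at least $cb\sqrt k$ for small $\mu$.

Repeat this on $\lfloor n/k\rfloor\ge n/(2k)$ independent blocks, and compare the average sign with half its mean under $\cA$. By Hoeffding's inequality, both errors are at most $\exp(-cnb^2)$. This proves the theorem, because $b^2\ge c_0^2\mu^2\log(1/\mu)$.
\end{proof}

\section{Proof of the composition theorem}\label{app:composition}

Fix an adaptive composition, two neighboring datasets, and a final test. Let $\cA_i,\cB_i$ be the two channels in round $i$. Let $q$ and $p$ be the acceptance probabilities when the $\cA_i$ and the $\cB_i$ are used, respectively. Changing the channels one at a time shows that
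\begin{equation}\label{eq:hybrid}
\text{the composition is }\textstyle\sum_i\mu_i\text{-GDP, and hence }|q-p|\le\sum_i\mu_i.
\end{equation}
So we may assume $0<p<q<1$. We must bound $m=\Phi^{-1}(q)-\Phi^{-1}(p)$. Complementing the test and exchanging the datasets preserves $m$, so we may also assume $p\le1-q$. Put
\[
S=\sum_i\mu_i^2,\qquad t=\log(1/p)>\log2,\qquad x=-\Phi^{-1}(p)>0.
\]
Then $m\le2x$. Standard Gaussian tail bounds give $x^2/2\le t\le C(1+x^2)$, and $2t/x^2\to1$ as $t\to\infty$.

\subsection{Removing rare levels}

\begin{lemma}[Truncation]\label{lem:trunc}
Let $K=8(t+2\log n)$. There are $\mu_i$-GDP pairs $\cA_i',\cB_i'$, of depth at most $K$ whenever $\mu_i\le1$, with the following property. Let $q',p'$ be the acceptance probabilities when the same analyst uses these pairs. If $D_\eta(\Bern(q')\|\Bern(p'))\le\eta R$ for some $\eta>1$, then
\begin{equation}\label{eq:trunc}
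\log\frac qp\le\Bigl(1+\frac3n\Bigr)\Bigl((\eta-1)R+\frac{t+\log2}\eta\Bigr)+2\sqrt{S/n}.
\end{equation}
\end{lemma}

\begin{proof}
Let $\tau=p/n^2$ and $z=\sqrt{2\log(1/\tau)}\ge1$, so that $K=4z^2$. Leave the pairs with $\mu_i>1$ unchanged. For any other pair, drop the index $i$ and take $\varepsilon=\mu^2/2+\mu z\le\mu\sqrt K$. By Lemma~\ref{lem:dual} and \eqref{eq:delta}, the matrix $Y=Z_\varepsilon/(e^\varepsilon-1)$ has mass at most $\tau$, and $\pm L\le(e^\varepsilon-1)(I+Y)$. The map $\cB_Y/\tau$ is trace-nonincreasing, so there is a channel $\cC$ such that $\tau\cC-\cB_Y$ is completely positive. Define
\[
\cA'=\frac{\cA+\tau\cC}{1+\tau},\qquad\cB'=\frac{\cB+\tau\cC}{1+\tau}.
\]
This pair is $\mu$-GDP because it is a mixture. Both maps $(e^\varepsilon-1)\cB'\pm(\cA'-\cB')$ are completely positive, so its depth is at most $K$.

In the modified composition, each round is independently replaced by its data-independent channel $\cC$ with probability at most $\tau$. The probability $w$ that no round is replaced satisfies $w\ge1-p/n\ge1-1/(2n)$. Given the set of replaced rounds, the two acceptance probabilities differ by at most $\sum_i\mu_i\le\sqrt{nS}$, by \eqref{eq:hybrid}. Therefore
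\[
p/2\le p'\le p(1+1/n),\qquad w(q-p)\le q'-p'+p\sqrt{S/n}.
\]
By \eqref{eq:bern}, $q'\le e^up'$ with $u=(\eta-1)R+(t+\log2)/\eta$. Hence $q/p\le1+(1+3/n)(e^u-1)+2\sqrt{S/n}$. Since $1+\gamma(e^u-1)\le e^{\gamma u}$ for $\gamma\ge1$, this implies \eqref{eq:trunc}.
\end{proof}

\subsection{The bounds up to constants}

\begin{proof}[Proof of parts 1 and 2 of Theorem~\ref{thm:composition}]
Note that $S\le V\le S\log(e+n)$. If $t\le4V$, then $m\le2x\le2\sqrt{2t}\le C\sqrt V$. Otherwise let $\eta=\sqrt{t/V}>2$. Apply Proposition~\ref{prop:fine} with $\kappa=1/10$ to the pairs of Lemma~\ref{lem:trunc}, and write $\ell_i$ for the value of $\ell$ in round $i$. For $s_i=\eta\mu_i$,
\[
\frac K{s_i^2}=\frac{KV}{t\mu_i^2}\le Cn\log^2(e+n)\cdot\frac S{n\mu_i^2}.
\]
By \eqref{eq:ell}, it follows that
\[
\ell_i\le C\log(e+\min\{n,1/\mu_i\})+\log_+\frac S{n\mu_i^2}.
\]
This also holds for the unchanged pairs, for which $\mu_i>1$ and so $\ell_i=0$. Since $\mu_i^2\log_+(S/(n\mu_i^2))\le S/n$, the one-step costs sum to at most $C\eta V$. By Lemma~\ref{lem:chain} and data processing, \eqref{eq:trunc} holds with $R=CV$. It gives $\log(q/p)\le C\sqrt{tV}$.

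For $y\le0$, the derivative of $\log\Phi(y)$ is at least $\max\{|y|,\sqrt{2/\pi}\}$. Integrate it over $[-x,-x+m/4]\subseteq[-x,-x/2]$. This gives $\log(q/p)\ge cm(1+x)\ge cm\sqrt t$. Hence $m\le C\sqrt V$, which proves part 1.

Now suppose the $n$th tensor power of the star pair is $\mu'$-GDP. The outcome of the test in Lemma~\ref{lem:joint} is then a classical $\mu'$-GDP mechanism, so it is $(\mu'^2/2)$-zCDP \cite{DRS}. Thus
\begin{equation}\label{eq:lowercomp}
\mu'\ge(2-O(\kappa))\,\mu\sqrt{n\log\min\{n,1/\mu\}}
\end{equation}
once the minimum is large in terms of $\kappa$. This proves part 2 when the minimum exceeds a universal constant. In the remaining case, use fine finite quantizations of $N(0,1)$ and $N(\mu,1)$. Thresholding the sum of the quantized observations shows that the GDP parameter of $n$ copies approaches $\mu\sqrt n$.
\end{proof}

\subsection{The leading constant for state releases}

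Frenkel's formula \cite{Fre}, in the form given in \cite{HT}, states that the relative entropy $D(P\|Q)=\Tr P(\log P-\log Q)$ of two states equals
\[
\int_0^\infty\Bigl[\Tr(P-e^\varepsilon Q)_++e^{-\varepsilon}\Tr(Q-e^\varepsilon P)_+\Bigr]\,d\varepsilon .
\]
The same formula holds for classical distributions, and for $N(\mu,1)$ against $N(0,1)$ its value is $\mu^2/2$. By \eqref{eq:hockey}, every $\mu$-GDP pair of states therefore satisfies
\begin{equation}\label{eq:kl}
D(P\|Q)\le\mu^2/2.
\end{equation}

\begin{proof}[Proof of part 3 of Theorem~\ref{thm:composition}]
The lower bound is \eqref{eq:lowercomp}. For the upper bound, let $N=\min\{n,1/\mu\}$ and $V_0=n\mu^2\log N$. Fix $\kappa$. Choose $t_0\ge4$ so that $t>t_0$ implies $\log2\le\kappa t$ and $\sqrt{2t}\le(1+\kappa)x$. Throughout, $N$ is large in terms of $\kappa$.

\emph{Tests with $t\le t_0$ or $q\ge1/2$.}
By \eqref{eq:kl}, additivity, and data processing, $d:=\KL(\Bern(q)\|\Bern(p))\le n\mu^2/2$. If $t\le t_0$, then $p,q\in[e^{-t_0},1-e^{-t_0}]$, and Pinsker's inequality gives $m^2\le C_\kappa(q-p)^2\le C_\kappa d$. If $t>t_0$ and $q\ge1/2$, then $d\ge t/2-\log2\ge t/4$, so $m^2\le8t\le32d$. In both cases $m^2\le C_\kappa n\mu^2\le V_0$.

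\emph{Tests with $t>t_0$ and $q<1/2$.}
Here $m<x$. Let $R=(2+C_1\kappa)V_0$, where $C_1$ is a universal constant fixed below, and put $m_*=\sqrt{2R}$. We may assume $m>m_*$. Then $t\ge x^2/2>R$, so $\eta:=\sqrt{t/R}>1$.

Apply Proposition~\ref{prop:fine} to the pairs of Lemma~\ref{lem:trunc} at the order $\eta'=\max\{\eta,1+\kappa\}\le(1+\kappa)\eta$. We have $K/(\eta'\mu)^2\le KR/(t\mu^2)\le Cn\log^2(e+n)$. Hence \eqref{eq:ell} gives $\ell\le(1+\kappa)\log N$. By Lemma~\ref{lem:chain} and monotonicity in the order,
\[
D_\eta(\Bern(q')\|\Bern(p'))\le(2+O(\kappa))\,\eta V_0.
\]
The constant in this $O(\kappa)$ does not depend on $C_1$, so we can fix $C_1$ to make the right side at most $\eta R$. Now \eqref{eq:trunc} applies. Since $2\sqrt{Rt}=m_*\sqrt{2t}\le(1+\kappa)m_*x$ and $\sqrt{S/n}=\mu\le\kappa m_*x$, it gives
\[
\log(q/p)\le m_*x-m_*^2/2+O(\kappa)m_*x.
\]
On the other hand, integrating the derivative of $\log\Phi$ over $[-x,-x+m]$ gives $\log(q/p)\ge mx-m^2/2$. Together,
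\[
(m-m_*)\Bigl(x-\frac{m+m_*}2\Bigr)\le O(\kappa)\,m_*x.
\]
Because $m_*<m<x$, the second factor is at least $(x-m_*)/2\ge x(m-m_*)/(2m)$. Therefore $(m-m_*)^2\le O(\kappa)mm_*$, which gives $m\le(1+O(\sqrt\kappa))m_*=(2+O(\sqrt\kappa))\sqrt{V_0}$. Letting $N\to\infty$ and then $\kappa\to0$ completes the proof.
\end{proof}

\end{document}
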